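\documentclass[11pt,onecolumn]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemmaappendix}{Lemma}
\renewcommand{\thelemmaappendix}{A.\arabic{lemmaappendix}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{C}}

\begin{document}
\title{Push-sum on random graphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Rezaienia, Gharesifard, Linder, and Touri on the convergence rate of push-sum over random directed graphs with $B$-irreducible link probabilities. One application of the triangle inequality shows that the largest error among the nodes contracts over any period in which every node hears from every other node, however small the auxiliary states may be. The rate then follows from linearity of expectation, with better constants and for all times. The same inequality gives their pathwise error bound, and it gives their almost sure convergence criterion without its hypothesis on the auxiliary states.
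\end{abstract}

\section{Introduction}\label{sec:intro}
Averaging over a network with one-way links is a basic step in distributed estimation and optimization. In the \emph{push-sum algorithm} of Kempe, Dobra, and Gehrke~\cite{KDG}, each node repeatedly shares a value and an auxiliary weight with its out-neighbors, and estimates the average by the ratio of the two. Convergence was proved in~\cite{BBTTV} for stationary ergodic sequences of graphs and in~\cite{NO} for uniformly connected deterministic sequences; see~\cite{OPS} for slowly growing periods between communications.

Rezaienia, Gharesifard, Linder, and Touri~\cite{RGLT} treated random graphs that need not be stationary. Their main theorem~\cite[Theorem~2]{RGLT} concerns independent links with $B$-irreducible probabilities, and bounds the expected logarithm of the error at time $t+1$ by $c_0-c_1t$, with explicit constants. Their proof estimates the numerator and the denominator of the error separately. The numerator requires an ergodicity estimate over intervals of random length, Hoeffding's inequality for the number of these intervals, and an optimization over their lengths. The denominator requires a comparison with a negative binomial variable. Numerator and denominator are also estimated separately in the recent work~\cite{GK} on Markovian models. For stationary sequences, the exact asymptotic rate is known in terms of Lyapunov exponents~\cite{GG,GS}; those results do not give the finite-time, non-stationary bound of~\cite{RGLT}.

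This paper proves the theorem of~\cite{RGLT} without any of these estimates. We use two facts. First, if the product of the update matrices over a period has all entries at least $\eta$, then the largest error shrinks by the factor $1-\eta$. Here the weights need only be bounded from \emph{above}, and they sum to the number $n$ of nodes. Second, $2(n-1)$ links chosen in advance make such a product positive: $n-1$ of them carry information to a fixed node, and $n-1$ carry it back. The theorem follows by counting the periods in which the chosen links appear. No outside result is invoked.

The closest earlier argument is that of Gerencs\'er and Hendrickx~\cite[Theorem~3]{GH}, for a model with one i.i.d.\ random transmission per step and possible message loss. The plan of contracting the ratios themselves on a suitable event, and then counting such events, appears there. Their event is a broadcast from the node that currently has the largest weight. They follow values and weights along the broadcast tree by induction, and add extra randomness because the event depends on the state. In our setting mass is conserved, which lets one inequality replace the induction, and our events do not depend on the state. The other ingredients also have a history. That positive matrices contract ratios goes back to Birkhoff~\cite{Birkhoff} and Hopf~\cite{Hopf}, and Birkhoff's coefficient is applied to push-sum in~\cite{GG,GS}. A monotone bound on the error appears in~\cite{BBTTV}, and the ratios are studied as a consensus process in~\cite{LL}. Subtracting a common lower bound from the entries of a stochastic matrix is Doeblin's device; see~\cite{Seneta} for this circle of ideas. Gathering and then broadcasting is the classical scheme for one-way gossip~\cite{HS}. Our contribution is the short proof obtained by applying Doeblin's device to the centered values and combining it with this scheme.

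Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:statement} describes the algorithm. Section~\ref{sec:contraction} proves the contraction inequality. Section~\ref{sec:convergence} deduces the pathwise results of~\cite{RGLT}. Section~\ref{sec:rate}, which does not use Section~\ref{sec:convergence}, proves the main theorem. Section~\ref{sec:conclusion} concludes, and the Appendix proves the one fact about graphs that we need.

\section{Mathematical Preliminaries}\label{sec:prelim}
The set of nodes is $[n]=\{1,\ldots,n\}$, where $n\geq2$. Times are nonnegative integers, and $[a,b)$ denotes $\{a,\ldots,b-1\}$. For a sequence of $n\times n$ matrices, we write $A(t:s)=A(t)A(t-1)\cdots A(s)$ and $A(s-1:s)=I$. We set $\ln0=-\infty$. Each logarithm whose expectation we take is bounded above by a constant, so the expectation exists in $[-\infty,\infty)$.

\subsection{Graph theory}
The graph of a nonnegative matrix $A$ has an edge from $j$ to $i$ when $A_{ij}>0$. The matrix is \emph{irreducible} when this graph is strongly connected or, equivalently, when every nonempty proper subset of $[n]$ has an edge leaving it and an edge entering it.

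\subsection{Sequences of nonnegative matrices}
A \emph{link} of a sequence $\{A(t)\}$ of nonnegative matrices is a triple $(j,i,t)$ with $A_{ij}(t)>0$; it goes from $j$ to $i$ at time $t$. An interval $[a,b)$ is \emph{irreducible for} $\{A(t)\}$ if $\sum_{t\in[a,b)}A(t)$ is irreducible. Given a set $F$ of links, we say that $j$ \emph{reaches} $i$ through $F$ during $[a,b)$ if there are nodes $j=v_a,v_{a+1},\ldots,v_b=i$ such that, for each $t\in[a,b)$, either $v_{t+1}=v_t$ or $(v_t,v_{t+1},t)\in F$.

\section{Problem Statement}\label{sec:statement}
Node $i$ starts with a number $x_i(0)\in\real$, and all nodes wish to learn $\bar x=\frac1n\sum_ix_i(0)$. Let $R_{ij}(t)\in\{0,1\}$ indicate whether $j$ transmits to $i$ at time $t$, with $R_{ii}(t)=1$, and put
\[
W_{ij}(t)=\frac{R_{ij}(t)}{\sum_{k=1}^nR_{kj}(t)}.
\]
Starting from the weights $y_i(0)=1$, the push-sum algorithm computes
\begin{equation}\label{eqn:algo}
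x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad z_i(t)=\frac{x_i(t)}{y_i(t)}.
\end{equation}
Our aim is to bound the largest error
\[
\Delta(t)=\max_{i\in[n]}|z_i(t)-\bar x|.
\]

We use two properties of $W(t)$. The first is that its diagonal entries, like all of its positive entries, are at least $1/n$. Thus $y_i(t)>0$. Moreover, if $j$ reaches $i$ through links of $\{W(t)\}$ during $[a,b)$, then
\begin{equation}\label{eqn:walk}
[W(b-1:a)]_{ij}\geq\prod_{t\in[a,b)}W_{v_{t+1}v_t}(t)\geq n^{-(b-a)}.
\end{equation}
The second is that its columns sum to $1$, so it preserves the sum of the entries of a vector. The centered values $u(t)=x(t)-\bar x\,y(t)$ satisfy $u(t+1)=W(t)u(t)$, and therefore, for all $t$,
\begin{equation}\label{eqn:mass}
\sum_ju_j(t)=0,\qquad\sum_jy_j(t)=n.
\end{equation}
Note also that $z_i(t)-\bar x=u_i(t)/y_i(t)$ and $\Delta(0)\leq\|u(0)\|_1\leq2\|x(0)\|_1$.

\section{Contraction}\label{sec:contraction}
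The following lemma is deterministic and underlies all of our bounds.

\begin{lemma}\label{lemma:contraction}
Let $s\leq t$, and suppose that every entry of $M=W(t-1:s)$ is at least $\eta\geq0$. Then
\[
\Delta(t)\leq(1-\eta)\Delta(s).
\]
In particular, taking $\eta=0$, the error $\Delta(t)$ is non-increasing.
\end{lemma}
\begin{proof}
By~\eqref{eqn:mass}, subtracting $\eta$ from the entries of $M$ does not change $Mu(s)$. Since $M_{ij}-\eta\geq0$ and $|u_j(s)|\leq\Delta(s)y_j(s)$,
\begin{equation}\label{eqn:key}
|u_i(t)|=\Bigl|\sum_j(M_{ij}-\eta)u_j(s)\Bigr|
\leq\Delta(s)\sum_j(M_{ij}-\eta)y_j(s)
=\Delta(s)\bigl(y_i(t)-n\eta\bigr).
\end{equation}
Divide by $y_i(t)$ and use $y_i(t)\leq n$.
\end{proof}

\section{Convergence of Push-Sum}\label{sec:convergence}
We first apply Lemma~\ref{lemma:contraction} along a single sample path, under the connectivity condition of~\cite{RGLT}.

\begin{definition}[Directed Infinite Flow Property~\cite{RGLT}]
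The sequence $\{W(t)\}$ has the directed infinite flow property if $\sum_{t\geq0}\sum_{i\in S,\,j\notin S}W_{ij}(t)=\infty$ for every nonempty proper subset $S$ of $[n]$.
\end{definition}

For such a sequence, put $k_0=0$, and let $k_q$ be the least $k>k_{q-1}$ such that $[k_{q-1},k)$ is irreducible for $\{W(t)\}$. This time is finite, since each of the finitely many sets $S$ is entered by links at arbitrarily late times. As in~\cite{RGLT}, let
\[
\ell_q=k_{qn}-k_{(q-1)n},\qquad
\Lambda_{t,0}=\prod_{q\geq1:\;k_{qn}\leq t}\bigl(1-n^{-\ell_q}\bigr).
\]

\begin{theorem}\label{theorem:path}
On every sample path on which $\{W(t)\}$ has the directed infinite flow property, the algorithm~\eqref{eqn:algo} satisfies, for all $i\in[n]$ and $t\geq0$,
\[
|z_i(t+1)-\bar x|\leq\min\left\{\Delta(0),\ \frac{2\|x(0)\|_1}{y_i(t+1)}\right\}\Lambda_{t,0}.
\]
If also $\sum_{q\geq1}n^{-\ell_q}=\infty$, then $z_i(t)\to\bar x$ for every $i$.
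\end{theorem}
\begin{proof}
The interval $[k_{(q-1)n},k_{qn})$ consists of $n$ irreducible intervals. By Lemma~\ref{lemma:flood}(i), applied to each node $r$, every node reaches every node during it. By~\eqref{eqn:walk}, the product of the $W(t)$ over this interval has all entries at least $n^{-\ell_q}$. Apply Lemma~\ref{lemma:contraction} with $\eta=n^{-\ell_q}$ for each $q$ with $k_{qn}\leq t$, and with $\eta=0$ for the remaining steps. This gives $\Delta(t+1)\leq\Delta(0)\Lambda_{t,0}$. The convergence claim follows because $1-\zeta\leq e^{-\zeta}$.

For the other bound, sum the first equality in~\eqref{eqn:key} over $i$ and use the triangle inequality. As the columns of $M$ sum to $1$, we get
\[
\|u(t)\|_1\leq(1-n\eta)\|u(s)\|_1\leq(1-\eta)\|u(s)\|_1.
\]
The same iteration now gives $|u_i(t+1)|\leq2\|x(0)\|_1\Lambda_{t,0}$, and we divide by $y_i(t+1)$.
\end{proof}

\begin{remark}
The second term in the minimum gives~\cite[Theorem~1]{RGLT}. The convergence claim gives~\cite[Proposition~4]{RGLT}, without the hypothesis made there that $\min_iy_i(t)\geq\delta$ infinitely often for some $\delta>0$.
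\end{remark}

\section{B-Irreducible Sequences}\label{sec:rate}
We now turn to the random model of~\cite{RGLT}.

\begin{assumption}\label{assum:P}
The variables $R_{ij}(t)$, $i,j\in[n]$, $t\geq0$, are independent, with $\Pr(R_{ij}(t)=1)=P_{ij}(t)$ and $P_{ii}(t)=1$. There is $\eps\in(0,1]$ such that every nonzero $P_{ij}(t)$ is at least $\eps$. There is an integer $B\geq1$ such that each window $[kB,(k+1)B)$, $k\geq0$, is irreducible for $\{P(t)\}$.
\end{assumption}

Throughout this section,
\[
p=\eps^{2(n-1)},\qquad L=2(n-1)B,\qquad\lambda=1-n^{-L}.
\]
Inequality~\eqref{eqn:original} below is~\cite[Theorem~2]{RGLT}, where it is stated for $t\geq B+2nB/p$.

\begin{theorem}\label{theorem:rate}
Under Assumption~\ref{assum:P}, the algorithm~\eqref{eqn:algo} satisfies, for all $t\geq0$,
\begin{equation}\label{eqn:rate}
\Ex[\ln\Delta(t)]\leq\ln\Delta(0)+p\lfloor t/L\rfloor\ln\lambda.
\end{equation}
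In particular, for all $i\in[n]$ and $t\geq0$,
\begin{equation}\label{eqn:original}
\Ex\bigl[\ln|z_i(t+1)-\bar x|\bigr]\leq c_0-c_1t,
\end{equation}
where
\[
c_0=\ln(2\|x(0)\|_1)+\Bigl(\frac{nB}{p}+B\Bigr)\ln n+\ln15,\qquad
c_1=-\frac{p}{2nB}\ln\bigl(1-n^{-4nB/p}\bigr).
\]
\end{theorem}

Besides Lemma~\ref{lemma:contraction}, we need one observation.

\begin{lemma}\label{lemma:block}
For $m\geq0$, let $\Ec_m$ be the event that all entries of $W((m+1)L-1:mL)$ are at least $n^{-L}$. Under Assumption~\ref{assum:P}, $\Pr(\Ec_m)\geq p$.
\end{lemma}
\begin{proof}
The block $[mL,(m+1)L)$ consists of $2(n-1)$ windows. Apply Lemma~\ref{lemma:flood} to the deterministic sequence $\{P(t)\}$ with $r=1$, using part~(ii) on the first $n-1$ windows and part~(i) on the last $n-1$. We obtain $2(n-1)$ fixed links through which every node reaches node~$1$ during the first half of the block, and node~$1$ reaches every node during the second half. With probability at least $\eps^{2(n-1)}=p$, all of them are links of $\{W(t)\}$. In that case $\Ec_m$ occurs, by~\eqref{eqn:walk}.
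\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:rate}]
Let $N(t)$ be the number of indices $0\leq m<\lfloor t/L\rfloor$ for which $\Ec_m$ occurs. By Lemma~\ref{lemma:contraction},
\begin{equation}\label{eqn:count}
\Delta(t)\leq\Delta(0)\,\lambda^{N(t)},
\end{equation}
and by Lemma~\ref{lemma:block}, $\Ex[N(t)]\geq p\lfloor t/L\rfloor$. Since $\ln\lambda<0$, taking logarithms and expectations in~\eqref{eqn:count} proves~\eqref{eqn:rate}.

It remains to compare constants. We have $\lfloor(t+1)/L\rfloor\geq t/L-1$, $\lambda\geq3/4$, and $\Delta(0)\leq2\|x(0)\|_1$, so~\eqref{eqn:rate} gives
\[
\Ex[\ln\Delta(t+1)]\leq\ln(2\|x(0)\|_1)+\ln\frac43+\frac{p\,t}{L}\ln\bigl(1-n^{-L}\bigr).
\]
The first two terms sum to at most $c_0$. The last is at most $-c_1t$, because $L\leq2nB\leq4nB/p$.
\end{proof}

The same count bounds the mean error, and it gives the almost sure convergence in~\cite[Corollary~1]{RGLT}.

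\begin{corollary}\label{cor:mean}
Under Assumption~\ref{assum:P}, $\Ex[\Delta(t)]\leq\Delta(0)(1-pn^{-L})^{\lfloor t/L\rfloor}$ for all $t\geq0$, and $z_i(t)\to\bar x$ almost surely for every $i$.
\end{corollary}
\begin{proof}
The events $\Ec_m$ depend on disjoint blocks, so they are independent. Hence
\[
\Ex\bigl[\lambda^{N(t)}\bigr]=\prod_{0\leq m<\lfloor t/L\rfloor}\bigl(1-n^{-L}\,\Pr(\Ec_m)\bigr),
\]
and the bound follows from~\eqref{eqn:count} and Lemma~\ref{lemma:block}. The nonnegative sequence $\Delta(t)$ is non-increasing and its mean tends to zero, so its limit is zero almost surely.
\end{proof}

\begin{remark}
The rate $-(p/L)\ln\lambda$ in~\eqref{eqn:rate} is at least $pn^{-L}/L$. For fixed $n$ and $B$ this is linear in $p$, whereas $c_1$ is exponentially small in $1/p$. For $n=3$, $B=1$, and $\eps=1/2$, the rate is at least $1/5184$, while $c_1<10^{-93}$.
\end{remark}

\begin{remark}
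The proof of Lemma~\ref{lemma:block} selects exactly one link in each window. Theorem~\ref{theorem:rate} and Corollary~\ref{cor:mean} therefore require only that different windows be mutually independent. The links within a window may depend on one another in any way.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The push-sum error bounds and convergence results of~\cite{RGLT} follow from inequality~\eqref{eqn:key} and a greedy choice of links. Neither a concentration inequality nor a quantitative lower bound on the weights is needed. We do not claim that the resulting rate is sharp in $n$ or $B$. The argument depends on the conservation laws~\eqref{eqn:mass}, so it does not cover the undetected message losses treated in~\cite{GH}.

\section{Appendix}
The following is the usual flooding argument (compare~\cite{BBTTV} and~\cite[Lemma~A.1]{RGLT}), with a record of the links used.

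\begin{lemmaappendix}\label{lemma:flood}
Let $\{A(t)\}$ be a sequence of nonnegative $n\times n$ matrices, let $r\in[n]$, and let $t_0<t_1<\cdots<t_{n-1}$ be such that each interval $[t_{m-1},t_m)$ is irreducible for $\{A(t)\}$. Then there are sets $F$ and $F'$, each consisting of one link of $\{A(t)\}$ from each of these $n-1$ intervals, such that
\begin{enumerate}[(i)]
\item $r$ reaches every node through $F$ during $[t_0,t_{n-1})$;
\item every node reaches $r$ through $F'$ during $[t_0,t_{n-1})$.
\end{enumerate}
\end{lemmaappendix}
\begin{proof}
Put $S_0=\{r\}$. For $m=1,\ldots,n-1$, the set $S_{m-1}$ has $m<n$ elements, so some link with time in $[t_{m-1},t_m)$ goes from $S_{m-1}$ to a node $i\notin S_{m-1}$. Put this link in $F$, and let $S_m=S_{m-1}\cup\{i\}$. Since waiting at a node is allowed, induction shows that $r$ reaches every node of $S_m$ through $F$ during $[t_0,t_m)$. As $S_{n-1}=[n]$, this proves~(i). Part~(ii) is part~(i) with the order of time and the direction of every link reversed; these reversals preserve irreducibility.
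\end{proof}

\end{document}
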